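\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lrr}{\lambda_{\mathrm{RR}}}

\title{Exact Real Log Canonical Threshold of Tensor Decomposition up to and beyond Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalization error of CP tensor decomposition is governed by its real log canonical threshold (RLCT), for which Yoshida and Watanabe gave an upper bound. We compute exact values for tensors of size $I\times J\times K$, $I\le J\le K$, including the whole transition in which the RLCT saturates as the number $H$ of components grows. For $J\ge I+2$ and an arbitrary true tensor, the RLCT near and beyond saturation equals that of reduced rank regression. For $J\ge I+4$ and true factors of full column rank, we determine it for every $H$ and find four phases. For the zero tensor we determine it for every $H$ and every non-cubic size. For all sizes, it equals $IJK/2$ at every true tensor if and only if $H\ge JK+I-1$.
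\end{abstract}

\section{Introduction}

CP decomposition writes a multiway array as a sum of rank-one terms, and it is a basic tool of data analysis \cite{KB}. Let $A\in\mathbb R^{I\times H}$, $B\in\mathbb R^{J\times H}$, $C\in\mathbb R^{K\times H}$ have columns $a_h$, $b_h$, $c_h$, and put $w=(A,B,C)$. We consider the statistical model
\begin{equation}\label{model}
p(X|w)=\frac{1}{(2\pi)^{IJK/2}}\exp\Big(-\frac12\|X-f(w)\|^2\Big),\qquad
f(w)=\sum_{h=1}^H a_h\otimes b_h\otimes c_h .
\end{equation}
This model is singular, so its performance cannot be read off from the number of parameters. When the true distribution is realizable, singular learning theory \cite{W} shows that the Bayesian generalization error $G_n$ for $n$ samples satisfies
\[
\mathbb E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),
\]
where $\lambda$ is the real log canonical threshold (RLCT).

The RLCT is known for reduced rank regression \cite{AW}, for deep linear networks \cite{LR}, and for polynomial networks whose parametrization has maximal rank along the true fiber \cite{G}. A general upper bound, applied to three-layer networks, is given in \cite{Ku}. For the model \eqref{model} and a true tensor with $H_0$ components, Yoshida and Watanabe \cite{YW} obtained
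\begin{equation}\label{yw}
\begin{split}
\lambda\le\lambda_B={}&\frac{H_0(I+J+K)-2}{2}\\
&+\min\{F(IJ,K,H_1),F(JK,I,H_1),F(KI,J,H_1)\},
\end{split}
\end{equation}
where $H_1=H-H_0$ and $F(N,M,H)$ is the RLCT at zero of the product of an $N\times H$ and an $H\times M$ matrix. Their experiments showed that $\lambda$ stops growing for large $H$, far below $\lambda_B$, and they asked for tighter bounds in that range.

In this paper we replace \eqref{yw} by equalities which cover this saturation. The main tool is a comparison lemma: for $H\ge IK+J-1$, the rank-one matrices $b_h\otimes c_h$ may be replaced by unrestricted matrices when we bound $\lambda$ from below. Linear independence of random rank-one matrices over a finite field, a related question, was studied in \cite{Ra}.

Several ingredients come from earlier work. We use the jet formula of Musta\c t\u a \cite{Mu} and the stratification of jets of matrices by Smith form \cite{Do}. Such methods were recently applied to reduced rank regression \cite{Arc} and to Gram maps \cite{X}. The passage to a dual tensor in Lemma \ref{compare} is a geometric form of Fourier point counting, as in \cite{X}, and leads to a jet version of geometric rank \cite{KMZ}. The degeneration in Lemma \ref{band} is a periodic variant of the diagonal term order for minors \cite{St}.

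Section 2 states the main theorem and Section 3 proves it. Section 4 compares it with \eqref{yw} and lists the cases that remain open.

\section{Settings and Main Result}

By symmetry we assume $I\le J\le K$. The true tensor $T_0$ has factor matrices $A_0,B_0,C_0$ with $H_0\le H$ columns, and $w_0$ is the parameter obtained by appending zero columns. For $T_0=0$ we take $H_0=0$ and $w_0=0$. The prior $\phi$ is a $C^\infty$ density with compact support and $\phi(w_0)>0$. The Kullback--Leibler divergence is $\mathcal K(w)=\frac12\|f(w)-T_0\|^2$.

\begin{definition}[RLCT]
The RLCT is the number $\lambda>0$ such that $-\lambda$ is the largest pole of $\int\mathcal K(w)^z\phi(w)dw$. Equivalently, it is the supremum of those $s$ for which $\mathcal K^{-s}\phi$ is integrable.
\end{definition}

Regard $T_0$ as an $I\times JK$ matrix. Let $r$ be its rank and $S\subset\mathbb R^{J\times K}$ its row space. Put
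\[
D=JK-H,\qquad E=J+K-2,\qquad
\delta(e)=\max_{x\in\mathbb Z_{\ge0}}x(e-x)=\Big\lfloor\frac{\max(e,0)^2}{4}\Big\rfloor .
\]
The RLCT of reduced rank regression for this matrix, with $H$ hidden units, is \cite{AW}
\[
\lrr=\begin{cases}
\frac12(HI+rD)&(D\ge I-r),\\[2pt]
\frac12\big(IJK-\delta(D+I-r)\big)&(D\le I-r).
\end{cases}
\]
For $r=0$ this is $F(JK,I,H)$.

\begin{theorem}[Main Theorem]\label{main}\
\begin{enumerate}[(a)]
\item Let $T_0$ be arbitrary, and let $\phi$ be positive on a sufficiently large ball about the origin. If $H\ge\max\{IK+J-1,\ JK-I+r\}$, then $\lambda=\lrr$.
\item Let $A_0,B_0,C_0$ have rank $H_0\ge1$, and suppose $(J-I-1)K\ge 2J+H_0-3$, which holds whenever $J\ge I+4$. Then, for every $H\ge H_0$,
\[
\lambda=\min\Big\{\frac{HI+H_0(J+K-2)}{2},\ \lrr\Big\}.
\]
\item Suppose $K>I$. For every $H\ge1$ and every $T_0$ we have $\lambda\ge F(JK,I,H)$, with equality if $T_0=0$.
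\item Suppose $I=J=K\ge2$ and $T_0=0$. Then $\lambda=F(I^2,I,H)$ for $H\ge I^2+I-2$, but $\lambda=F(I^2,I,H)-\frac14$ for $H=I^2+I-3$.
\end{enumerate}
\end{theorem}

In (a), the condition $H\ge IK+J-1$ follows from the other one when $J\ge I+2$. The radius of the ball depends only on $T_0$ and the sizes, and it is needed only for the upper bound.

\begin{corollary}\label{sat}
For all $I\le J\le K$ and priors as in (a), $\lambda=IJK/2$ holds for every true tensor if and only if $H\ge JK+I-1$.
\end{corollary}

\section{Proof of the Main Theorem}

\subsection{Preliminary}

Fix $m\ge1$ and let $R=\mathbb C[\epsilon]/(\epsilon^m)$. A bar denotes reduction modulo $\epsilon$. Dimensions of $R$-modules and of their subsets are always taken over $\mathbb C$. Put
\[
\gamma(H,T_0)=\codim\{w\in R^{(I+J+K)H}: f(w)=T_0\}.
\]
We may add a component with $a_{H+1}=0$, and $f$ is linear in $A$. These two facts give
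\begin{equation}\label{mono}
\gamma(H+1,T_0)\le\gamma(H,T_0)+mI,\qquad \gamma(H,T_0)\ge\gamma(H,0).
\end{equation}

\begin{lemma}\label{jet}
If $\gamma(H,T_0)\ge m\beta$ for every $m$, then $2\lambda\ge\beta$.
\end{lemma}
\begin{proof}
By \cite[Corollary 0.2]{Mu}, the complex log canonical threshold of the ideal generated by the entries of $f-T_0$ is $\inf_m\gamma(H,T_0)/m$. On a log resolution defined over $\mathbb R$, this threshold is the minimum of (log discrepancy)/(order of the ideal) over the divisors. Only divisors with real points affect the integrability of $\mathcal K^{-s}\phi$, so $2\lambda$ is at least this minimum; see also \cite{Sa}.
\end{proof}

For a constructible function $g$ with finitely many values on an irreducible variety, we write
\[
\langle g\rangle_x=\min_t\big(t+\codim\{x:g(x)\le t\}\big).
\]
This is also the minimum of $\codim Z+g|_Z$ over irreducible locally closed sets $Z$ on which $g$ is constant. The bracket is monotone in $g$, and restriction to an open subset does not decrease it. By the theorem on fiber dimensions, $\langle g\rangle_{x,y}=\langle\langle g\rangle_y\rangle_x$, and the bracket is unchanged under pullback by a surjection whose fibers all have the same dimension. For a family of linear maps $L_x$, we have $\codim\{(x,v):L_xv=0\}=\langle\operatorname{rank}L_x\rangle_x$.

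Let $Y$ be a $p\times q$ or $q\times p$ matrix over $R$, with $p\le q$. Its Smith form has diagonal entries $\epsilon^{\alpha_1},\dots,\epsilon^{\alpha_p}$ with $0\le\alpha_i\le m$. Put
\[
\ell(Y)=\dim\im Y,\qquad \nu(Y)=mp-\ell(Y),\qquad \alpha(Y)=\max_i\alpha_i,
\]
and $x_s=\#\{i:\alpha_i>s\}$ for $0\le s<m$. Then $\nu(Y)=\sum_sx_s$.

\begin{lemma}[cf.\ \cite{Do}]\label{smith}
The matrices with a given Smith form have codimension $\sum_sx_s(q-p+x_s)$. In particular, $\langle-t\nu(Y)\rangle_Y\ge0$ if $t\le q-p+1$.
\end{lemma}
\begin{proof}
They form an orbit of $GL_p(R)\times GL_q(R)$. The tangent space at the Smith form consists of the matrices with $(i,j)$ entry in $\epsilon^{\min(\alpha_i,\alpha_j)}R$, where $\alpha_j=m$ for $j>p$.
\end{proof}

\begin{lemma}\label{deg}
Let $Z_\tau$ be algebraic cones in a complex vector space, defined for $\tau$ near $0$, such that $\{(x,\tau):x\in Z_\tau\}$ is closed. Then $\dim Z_\tau\le\dim Z_0$ for small $\tau$.
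\end{lemma}
\begin{proof}
Some linear subspace of codimension $\dim Z_0$ meets $Z_0$ only at $0$. Its unit sphere is compact, so it also misses $Z_\tau$ for small $\tau$.
\end{proof}

\subsection{Preparing for Lower Bound of $\lambda$}

In Lemmas \ref{band} and \ref{compare} we assume only $J\le K$, so that the modes can be permuted later. Call a pair of integers $(u,v)$ \emph{admissible} if $0\le u,v\le J$ and $u+v\ge IK+J-1-H$. Put
\[
\Theta_{u,v}(\alpha)=(m-\alpha)\binom{u+1}{2}+m\binom{v+1}{2},
\]
and let $\Theta(\alpha)$ be its minimum over the admissible pairs.

\begin{lemma}\label{band}
Let $g_0,\dots,g_{I-1}$ be holomorphic $R$-valued functions on a domain in $\mathbb C$, with $\bar g_0,\dots,\bar g_{I-1}$ linearly independent. Let $(u,v)$ be admissible, $l\ge0$ and $0\le\alpha\le m$. Then there are points $t_1,\dots,t_H$ such that
\[
Z=\Big\{(\eta_i)\in(R^{J\times K})^I:\ \eta_{I-1}\in\epsilon^\alpha R^{J\times K},\ \ell\Big(\sum_ig_i(t_h)\eta_i\Big)\le l\ \text{for all }h\Big\}
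\]
has dimension at most $Hl+\Theta_{u,v}(\alpha)$.
\end{lemma}

\begin{proof}
The automorphism $\epsilon\mapsto\tau\epsilon$ of $R$ preserves $\ell$ and $\epsilon^\alpha R$, and the image of $g_i(t_h)$ tends to $\bar g_i(t_h)$ as $\tau\to0$. By Lemma \ref{deg} we may therefore assume $g_i=\bar g_i$.

Move the origin to a point where the Wronskian of $g_0,\dots,g_i$ is nonzero for every $i$. Replacing $g_i$ by a combination of $g_0,\dots,g_i$, we may assume $g_i=t^i+O(t^{i+1})$. The corresponding linear change of the $\eta_i$ only rescales $\eta_{I-1}$.

Number rows by $0\le j<J$ and columns by $0\le k<K$. Give the cell $(i,j,k)$ the label
\[
p=Ki+k-j,\qquad 1-J\le p\le IK-1 .
\]
At most $H$ integers $d$ satisfy $1-J+v\le d\le IK-1-u$. For each of them we use the point $t=\tau^{2K(IK-d)}$, with $\tau$ small. Any remaining points are arbitrary, and we discard their conditions. Substitute $(\eta_i)_{jk}=\tau^{p^2-2IK^2i}z_{ijk}$. In the matrix $\sum_ig_i(t)\eta_i$ belonging to $d$, multiply row $j$ by $\tau^{d^2+2dj}$ and column $k$ by $\tau^{-2dk}$. This does not change $\ell$, and the $(j,k)$ entry becomes
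\[
\sum_i\tau^{(p-d)^2}\big(1+O(\tau)\big)z_{ijk}.
\]
At $\tau=0$ only the cells with $p=d$ survive. For such a cell, $j$ determines $(i,k)$ through $Ki+k=d+j$, and distinct $j$ give distinct $k$ because $J\le K$. The limiting condition is thus $\sum_{p=d}\ell(z_{ijk})\le l$. It confines these cells to a finite union of linear spaces of dimension at most $l$.

Different $d$ involve different cells. There remain $\binom{v+1}2$ cells with $p\le v-J$, each contributing at most $m$ dimensions, and $\binom{u+1}2$ cells with $p\ge IK-u$. The latter have $i=I-1$ and contribute $m-\alpha$ each. Lemma \ref{deg} gives the claim for small $\tau\ne0$.
\end{proof}

The next lemma is the central step. We identify tensors with $I\times JK$ matrices.

\begin{lemma}[Comparison]\label{compare}
Suppose $H\ge I$ and that an admissible pair exists. Let $\mathcal T\subset R^{I\times JK}$ be any submodule, and put $\kappa(A)=\codim\{M\in R^{H\times JK}:AM\in\mathcal T\}$. Then
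\[
\codim\{w:f(w)\in\mathcal T\}\ \ge\ \big\langle\kappa(A)-\Theta(\alpha(A))\big\rangle_A .
\]
\end{lemma}

\begin{proof}
Denote the left side by $\beta$.

\emph{Dualizing.} Pair two arrays by taking the coefficient of $\epsilon^{m-1}$ in their scalar product. This pairing is nondegenerate. Let $L$ be the annihilator of $\mathcal T$, and write $\xi(a)=\sum_ia_i\xi_{i\cdot\cdot}\in R^{J\times K}$ for $\xi\in L$ and $a\in R^I$. For fixed $A,C$, the transpose of $B\mapsto f(w)\bmod\mathcal T$ is $\xi\mapsto(\xi(a_h)c_h)_h$. The two maps have equal rank, so
\[
\beta=\codim\{(\xi,A,C):\xi(a_h)c_h=0\ \forall h\}
=\Big\langle\sum_h\ell(\xi(a_h))\Big\rangle_{\xi,A}=\langle H\rho(\xi)\rangle_\xi,
\]
where $\rho(\xi)=\langle\ell(\xi(a))\rangle_a$. In the same way, $\kappa(A)$ is the codimension in $L$ of $\{\xi:\xi(a_h)=0\ \forall h\}$.

\emph{An extremal family.} Choose an irreducible locally closed $\mathcal S\subset L$ on which $\rho$ is constant and $\codim\mathcal S+H\rho=\beta$. For some integer $l$, the set $\{(\xi,a)\in\mathcal S\times R^I:\ell(\xi(a))=l\}$ has a component which dominates $\mathcal S$ with general fibers of codimension $\rho-l$. Near a general point its projection to $\mathcal S$ is a submersion. It therefore has a holomorphic chart $(\xi,z)\mapsto(\xi,a(\xi,z))$, with $\xi$ in a connected open piece of the smooth part of $\mathcal S$ and $z$ in a polydisc $\Delta$.

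Let $\mathcal X\subset L\times R^{I\times H}$ be the Zariski closure of the connected complex manifold of all points $(\xi,a(\xi,z_1),\dots,a(\xi,z_H))$. It is irreducible, we have $\ell(\xi(a_h))\le l$ on it, and
\begin{equation}\label{codimX}
\codim\mathcal X\le\codim\mathcal S+H(\rho-l)=\beta-Hl .
\end{equation}
Let $\mathcal Y$ be the closure of its projection to $R^{I\times H}$. On a dense open set $\mathcal Y^0\subset\mathcal Y$, the functions $\kappa(A)$ and $\alpha(A)$ take constant values $\kappa$ and $\alpha$. Every nonempty fiber of $\mathcal X\to\mathcal Y$ has dimension at least $\dim\mathcal X-\dim\mathcal Y$, so it is enough to find one small fiber.

\emph{A small fiber.} Fix $\xi^*$ such that $\Omega^H$ meets $\mathcal Y^0$, where $\Omega=a(\xi^*,\Delta)$. Let $\Lambda\subset R^I$ be the module generated by $\Omega$. Since $\dim\Lambda/\epsilon\Lambda\le I\le H$, Nakayama's lemma shows that $H$ general points of $\Omega$ generate $\Lambda$. Hence some $A^*\in\Omega^H\cap\mathcal Y^0$ has image $\Lambda$. Choose a basis $e_0,\dots,e_{I-1}$ of $R^I$ with $\Lambda=\bigoplus_iR\epsilon^{\alpha_i}e_i$ and $\alpha_{I-1}=\alpha$.

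Take a polynomial path in $\Delta$ passing sufficiently close to the points which give the columns of $A^*$. We obtain a holomorphic curve in $\Omega$,
\[
a(t)=\sum_ig_i(t)\,\epsilon^{\alpha_i}e_i,
\]
whose values generate $\Lambda$. Thus the $\bar g_i$ with $\alpha_i<m$ are linearly independent. The other $g_i$ are arbitrary, and we choose them so that all $\bar g_i$ are independent.

Take $t_1,\dots,t_H$ from Lemma \ref{band}, for a pair $(u,v)$ attaining $\Theta(\alpha)$. The fiber of $\mathcal X$ over $(a(t_1),\dots,a(t_H))$ contains $\xi^*$. The linear map $\xi\mapsto(\xi(\epsilon^{\alpha_i}e_i))_i$ sends this fiber into $Z$, and its kernel has codimension $\kappa(A^*)=\kappa$ in $L$. Hence
\[
\dim\mathcal X-\dim\mathcal Y\le\dim L-\kappa+Hl+\Theta(\alpha).
\]
Together with \eqref{codimX}, this gives $\beta\ge\codim\mathcal Y+\kappa-\Theta(\alpha)$.
\end{proof}

Taking $u=v=0$ gives the following.

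\begin{corollary}\label{free}
If $H\ge IK+J-1$, then every submodule $\mathcal T$ satisfies
\[
\codim\{w:f(w)\in\mathcal T\}\ge\codim\{(A,M):AM\in\mathcal T\}.
\]
\end{corollary}

We return to $I\le J\le K$. The next two lemmas serve for part (b), where $r=H_0$. The first turns $f=T_0$ into a condition of the form $f\in\mathcal T$. Write
\[
N=\sum_hR\,(b_h\otimes c_h),\qquad W(b,c)=b\otimes R^K+R^J\otimes c .
\]
Call $r$ pairs $(b_h,c_h)$ \emph{regular} if the $\bar b_h$ are linearly independent and every $\bar c_h$ is nonzero.

\begin{lemma}\label{exchange}
If $A_0,B_0,C_0$ have rank $r=H_0$, then $\gamma(H,T_0)\ge\langle\Psi\rangle_{B,C}$, where
\[
\Psi=(I-r)\dim N+\sum_{h=1}^r\dim\big(N+W(b_h,c_h)\big)
\]
and $(B,C)$ ranges over the open set on which the first $r$ pairs are regular.
\end{lemma}

\begin{proof}
The equation $f=T_0$ can be solved for $A$ exactly when $N$ contains the $r$ true matrices $b_{0i}\otimes c_{0i}$. The solutions then have codimension $I\dim N$. The pairs $(B',C')\in R^{J\times r}\times R^{K\times r}$ with $\bar B',\bar C'$ of rank $r$ form one open orbit of $GL_J(R)\times GL_K(R)$, which contains $(B_0,C_0)$. Therefore
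\[
\gamma(H,T_0)=\codim\mathcal Z+I\dim N
\]
for some irreducible locally closed set $\mathcal Z$ of quadruples $(B',C',B,C)$ on which $(B',C')$ lies in this orbit, all $b'_i\otimes c'_i$ lie in $N$, and $\dim N$ is constant.

At a point of $\mathcal Z$, write $b'_i\otimes c'_i=\sum_hG_{ih}\,b_h\otimes c_h$. Choose a linear form $\omega$ for which all $\omega(c'_i)$ are units. Then
\[
\diag(\omega(c'_i))\,B'^{\top}=G\,\diag(\omega(c_h))\,B^{\top}.
\]
The left side has an invertible $r\times r$ minor. By the Cauchy--Binet formula, there are $r$ indices $h$ whose pairs $(b_h,c_h)$ are regular and whose columns in $G$ form an invertible matrix. Replacing these pairs by the $(b'_i,c'_i)$ does not change $N$. After shrinking $\mathcal Z$ and renumbering, we may assume that the indices are $1,\dots,r$, and that the numbers
\[
\theta=\sum_{h\le r}\dim\frac{N+W(b_h,c_h)}{N},\qquad
\theta'=\sum_{i\le r}\dim\frac{N+W(b'_i,c'_i)}{N}
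\]
are constant on $\mathcal Z$.

If $\theta'<\theta$, interchange the two groups of $r$ pairs. This preserves $\codim\mathcal Z$, the module $N$, the regularity of the first $r$ pairs, and the relations $b'_i\otimes c'_i\in N$. So we may assume $\theta'\ge\theta$. For fixed $(B,C)$, the equations $b'_i\otimes c'_i\in N$ have Jacobian rank $\theta'$ at each point of $\mathcal Z$. Hence $\codim\mathcal Z\ge\codim\mathcal Z_1+\theta$, where $\mathcal Z_1$ is the projection of $\mathcal Z$ to $(B,C)$. Finally, $\Psi=I\dim N+\theta$ on $\mathcal Z_1$.
\end{proof}

\begin{lemma}\label{psi}
Suppose $1\le r\le\min\{I,K-1\}$, $I-r\le D\le E$ and $H-r\ge IK+J-1$. Then $\langle\Psi\rangle_{B,C}\ge m(HI+rD)$.
\end{lemma}

\begin{proof}
Using $GL_J(R)$, we may take $b_1,\dots,b_r$ to be standard basis vectors. Fix $c_1,\dots,c_r$ for the moment, and put $N_0=\sum_{h\le r}R(b_h\otimes c_h)$. Let $\mathcal T$ consist of the matrices whose $i$th row lies in $N_0+W(b_i,c_i)$ for $i\le r$, and in $N_0$ for $i>r$. Then $\Psi-\dim\mathcal T$ is the codimension of the linear condition $\sum_{h>r}a_h\otimes b_h\otimes c_h\in\mathcal T$ on the $a_h$. By Corollary \ref{free} with $H-r$ components, we may replace the $b_h\otimes c_h$ with $h>r$ by unrestricted vectors.

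Let $M$ be the matrix whose columns are the images of these vectors in
\[
V=R^{J\times K}/N_0=\bigoplus_{j=1}^JV_j,\qquad
V_j=R^K/Rc_j\ \ (j\le r),\qquad V_j=R^K\ \ (j>r).
\]
Its size is $(H-r+D)\times(H-r)$. For $h\le r$ and $j\ne h$, write the class of $c_h$ in $V_j$ as $\epsilon^{\sigma_{jh}}u_{jh}$, with $\bar u_{jh}\ne0$ and $0\le\sigma_{jh}\le m$. Here $\sigma_{jh}=0$ for $j>r$. The module $U_h=V_h\oplus\bigoplus_{j\ne h}Ru_{jh}$ is free of rank $E$, and it contains the image of $W(b_h,c_h)$ with codimension $\sum_j\sigma_{jh}$. Hence
\begin{equation}\label{loss}
\Psi\ge m(HI+rD)-\sum_{j\ne h}\sigma_{jh}-\Phi,\qquad
\Phi=(I-r)\nu(M)+\sum_{h\le r}\dim\frac{V}{\im M+U_h}.
\end{equation}
We prove three estimates.

(i) \emph{For $X\in\operatorname{Hom}_R(V,R^E)$, we have $\langle-\sum_h\nu(X|_{U_h})\rangle_X\ge0$.}
Choose a basis of each $V_j$ in which every $u_{jh}$ has a unit as first coordinate. Multiplying the other coordinates of the $u_{jh}$ by $\tau\ne0$ amounts to an automorphism of $V$ preserving each $V_j$, so it does not change the bracket. By Lemma \ref{deg} it suffices to treat $\tau=0$.

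There $X|_{U_h}$ has the form $(X_0,X_h)$. The $E\times J$ block $X_0$ is common to all $h$, and the $E\times(K-2)$ blocks $X_h$ consist of separate variables. The image of $X_0$ has codimension $\nu(X_0)$ in a free direct summand of rank $J$. Let $X'_h$ be the square matrix obtained from $X_h$ modulo that summand. Then $\nu(X|_{U_h})\le\nu(X_0)+\nu(X'_h)$. Apply Lemma \ref{smith} to each $X'_h$ with $t=1$, and then to $X_0$ with $t=r\le K-1=E-J+1$.

(ii) \emph{We have $\langle-\Phi\rangle_M\ge0$.}
Fix a Smith form of $M$, with numbers $x_s$. Its orbit is parametrized, with fibers of constant dimension, by $M=P^{-1}M_0Q$ with $P,Q$ invertible. We choose $M_0$ with image $\bigoplus_i\epsilon^{\mu_i}R$, where $\mu_1\ge\mu_2\ge\cdots$ and $\#\{i:\mu_i>s\}=D+x_s$. Let $X$ consist of the first $E$ rows of $P$. Then
\[
\dim\frac{V}{\im M+U_h}\le\nu(X|_{U_h})+\sum_{i>E}\mu_i
=\nu(X|_{U_h})+\sum_s\max(D+x_s-E,0).
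\]
By (i) and Lemma \ref{smith}, it remains to check that
\[
x(D+x)\ge(I-r)x+r\max(D+x-E,0)\qquad(x\ge0).
\]
If $D+x\le E$, this follows from $D\ge I-r$. Otherwise $D+x>E\ge I$, while the right side is at most $Ix$ because $D\le E$.

(iii) \emph{We have $\langle-\sum_{j\ne h}\sigma_{jh}\rangle_{c_1,\dots,c_r}\ge0$.}
For $j,h\le r$, the relation $\sigma_{jh}>s$ means that $c_j$ and $c_h$ are proportional modulo $\epsilon^{s+1}$. Let $n_1,n_2,\dots$ be the sizes of the proportionality classes. Level $s$ contributes $\sum_in_i(n_i-1)$ to $\sum\sigma_{jh}$. In a common affine chart of $\mathbb P^{K-1}$, the coefficients of $\epsilon^s$ agree within each class. This imposes $(K-1)\sum_i(n_i-1)$ conditions, which are independent for different $s$. Since $n_i\le r\le K-1$, the estimate follows.

Combining \eqref{loss} with (ii) and (iii) proves the lemma.
\end{proof}

\subsection{Preparing for Upper Bound of $\lambda$}

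In this subsection everything is real, including $W(b,c)$. Suppose that $\{\mathcal K=0\}$ contains a submanifold of codimension $\beta$ through a point where $\phi>0$. Then $2\lambda\le\beta$, since $\mathcal K$ is locally at most a constant times the squared distance to that submanifold.

Call a subspace $N\subset\mathbb R^{J\times K}$ \emph{good} if it is spanned by matrices $b\otimes c$ satisfying $N+W(b,c)=\mathbb R^{J\times K}$. This property is invariant under $GL_J\times GL_K$. By the implicit function theorem, it is open in the Grassmannian.

\begin{lemma}\label{upper}
If $S$ lies in a good subspace $N$ of codimension $y\ge D$, then $\{\mathcal K=0\}$ contains a submanifold of codimension $IJK-y(D+I-r-y)$.
\end{lemma}
\begin{proof}
Since $\dim N\le H$, we can choose $H$ pairs $(b_h,c_h)$ as in the definition which span $N$. Consider the nearby triples $(N',B,C)$ with $S\subset N'$ and all $b_h\otimes c_h\in N'$. By transversality they form a manifold of dimension $y(JK-y-r)+H(J+K-y)$. It embeds in the space of $(B,C)$, because $N'$ is the span of a fixed subfamily of the $b_h\otimes c_h$. Over it, the solutions $A$ of $f=T_0$ form an affine bundle of codimension $I(JK-y)$. Adding the codimensions gives the result.
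\end{proof}

\begin{lemma}\label{good}
$S$ lies in a good subspace of codimension $y$ in each of these cases:
\begin{enumerate}[(i)]
\item $y=0$, or $1\le y<J$ and $r<K$;
\item $A_0,B_0,C_0$ have rank $H_0$, and $0\le y\le E$.
\end{enumerate}
In case (ii), and whenever $T_0=0$, the submanifold of Lemma \ref{upper} can be taken arbitrarily close to $w_0$.
\end{lemma}
\begin{proof}
(i) The case $y=0$ is clear. The set of $S$ for which the claim holds is open and invariant. The orbit of any $S$ under diagonal matrices has a coordinate subspace in its closure. So we may assume that $S$ is spanned by $r$ cells. As $r<K$, one of the $K$ cyclic diagonals, each of length $J$, avoids these cells. After renumbering, the cells $(0,0),\dots,(y,y)$ are avoided, and $S$ lies in
\[
N=\{X:X_{00}=X_{11}=\dots=X_{yy}\}.
\]
Consider the multiplicative group of positive $(b,c)$ with $b_0c_0=\dots=b_yc_y$. Varying $c_1,\dots,c_y$ shows transversality at each of its points. The characters $b_jc_k$ of this group are pairwise distinct, apart from the $y+1$ identified ones. Distinct characters are linearly independent, so these $b\otimes c$ span $N$.

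(ii) Let $N$ be spanned by $JK-y\ge H_0$ general rank-one matrices. For each of them, $W(b,c)$ has dimension $E+1$, and the other $JK-y-1\ge JK-E-1$ span the quotient by $W(b,c)$. So $N$ is good. An element of $GL_J\times GL_K$ moves the first $H_0$ pairs to the true ones.

For the last assertion, take $A=(A_0,0)$ and scale the remaining pairs towards zero.
\end{proof}

\begin{lemma}\label{cubic}
If $I=J=K\ge2$, $H=I^2+I-3$ and $T_0=0$, then $\lambda\le(2I^3-5)/4$.
\end{lemma}
\begin{proof}
Call an entry of $f$ \emph{inner} if at most one of its three indices equals $I$. We first find a point $w^*$ where the inner entries vanish and have independent differentials.

Let $N=\{X:X_{1I}=X_{I1}\}$, with normal matrix $Q$. As in Lemma \ref{good}(i), choose $H\ge I^2-1$ positive pairs $(b_h,c_h)$ spanning $N$. Since $N$ contains the identity matrix, $B$ and $C$ have rank $I$. With the entry $(I,I)$ deleted, the $b_h\otimes c_h$ span a space of dimension $I^2-2$, so they satisfy $I-1$ independent linear relations. Take these as the first rows of $A$, and let the last row be zero. Then all inner entries vanish.

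Suppose that a combination of the inner entries, with coefficient tensor $\xi$, has zero differential. Differentiating in $A$ gives $\xi=\zeta\otimes Q$, and $\zeta_I=0$ because $\xi$ is supported on inner entries. Differentiating in $b_h$ gives $(\zeta\cdot a_h)Qc_h=0$, where $Qc_h\ne0$. Hence $\zeta=0$. By homogeneity, $w^*$ can be taken arbitrarily close to $0$.

For small $\tau>0$, let $\Gamma$ be the set of points in a fixed small neighborhood of $w^*$ where the entries of $f$ with no index $I$ are at most $\tau^2$ in absolute value, and those with one index $I$ are at most $\tau$. Its volume has order $\tau^{2(I-1)^3+3(I-1)^2}$. For $x\in[0,1]^{I-1}$, let $P(x)$ be the identity matrix with its last row replaced by $(x,\tau)$. On the image of $\Gamma$ under
\[
(A,B,C)\mapsto\big(P(x)A,\ P(x')B,\ P(x'')C\big)
\]
we have $f=O(\tau^2)$, and this map multiplies volume by $\tau^{3H}$. The first $I-1$ rows of each factor are unchanged and uniformly independent. So the images are disjoint when $(x,x',x'')$ runs over a grid whose spacing is a large constant times $\tau$. Thus $\mathcal K=O(\tau^4)$ on a set whose volume has order $\tau^\beta$, where
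\[
\beta=2(I-1)^3+3(I-1)^2+3H-3(I-1)=2I^3-5 .
\]
It follows that $\lambda\le\beta/4$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}
Each lower bound on $\gamma$ below holds for all $m$, and so gives a lower bound on $\lambda$ by Lemma \ref{jet}.

\medskip\noindent(step.1) Arbitrary true tensor.

Let $\mathcal T=R^I\otimes S$. The $GL_I(R)$-orbit of $T_0$ is open in $\mathcal T$, so it has dimension $mIr$. The fibers of $f$ over this orbit are isomorphic. Corollary \ref{free} and Lemma \ref{smith} give
\begin{align*}
\gamma(H,T_0)&\ge mIr+\codim\{f\in\mathcal T\}\ge mIr+\langle(JK-r)\ell(A)\rangle_A\\
&=mIJK-\max\sum_sx_s(D+I-r-x_s)\ \ge\ m\big(IJK-\delta(D+I-r)\big),
\end{align*}
where the maximum is over the Smith forms of $A$. As $D\le I-r$, we get $\lambda\ge\lrr$.

For the converse, put $y=\max\{0,\lfloor(D+I-r)/2\rfloor\}$, so that $D\le y\le I-r$. If $J=I$, then $H\ge IK+J-1$ forces $y=0$. If $J>I$, then $y<J$ and $r<K$. Lemmas \ref{good}(i) and \ref{upper} give $\lambda\le\lrr$, provided that the ball on which $\phi>0$ meets the submanifold. This proves (a).

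\medskip\noindent(step.2) True factors of full column rank.

Here $r=H_0$. The hypothesis of (b) says that $JK-E-r\ge IK+J-1$, and it implies $K\ge J\ge I+2$. The asserted value is $\lrr$ for $D\le E$, and $(HI+rE)/2$ for $D\ge E$.

The lower bound follows from step.1 for $D\le I-r$, and from Lemmas \ref{exchange} and \ref{psi} for $I-r\le D\le E$. For $D>E$ it follows from the case $D=E$ and the first inequality in \eqref{mono}.

For the upper bound with $D\le E$, use Lemmas \ref{good}(ii) and \ref{upper}. Take $y$ as in step.1 if $D\le I-r$, and $y=D$ otherwise. For $D\ge E$, rescale the three factors of each true component without changing their product, and for $h>r$ let $a_h=0$ with $b_h,c_h$ free. This gives a submanifold of $\{\mathcal K=0\}$ through $w_0$ of codimension $r(I+J+K-2)+(H-r)I=HI+rE$. This proves (b).

\medskip\noindent(step.3) Zero tensor.

For all sizes we have $\lambda\le F(JK,I,H)$ at $T_0=0$. For $D\le I-1$ this follows from Lemmas \ref{good}(i) and \ref{upper}, with $y$ as in step.1. For $D\ge I$ we use the subspace $A=0$.

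For the lower bound, put
\[
e=JK+I-H,\qquad e'=IJ+K-H=e-(K-I)(J-1),
\]
and suppose first that $e\le2I-1$. Then $H\ge K$. Apply Lemma \ref{compare} with $\mathcal T=0$ and with the modes in the order $(K,I,J)$. Now $C$ takes the place of $A$, we have $\kappa(C)=IJ\,\ell(C)$, and $(u,v)$ is admissible if $0\le u,v\le I$ and $u+v\ge e-1$. Since $x_s=0$ for $s\ge\alpha(C)$, Lemma \ref{smith} gives
\begin{equation}\label{zero}
\gamma(H,0)\ge mIJK-\max_{0\le\alpha\le m}\big\{\alpha\,\delta(e')+\Theta(\alpha)\big\}.
\end{equation}
For $e\le1$ the maximum is $0$. For $e\ge2$ take $u=\lfloor e/2\rfloor$ and $v=e-1-u$. Then $v\le u\le I-1$ and $\binom{u+1}2+\binom{v+1}2=\delta(e)$.

If $K>I$, then $e'\le e-(I-1)\le u+1$, so $\delta(e')\le\binom{u+1}2$. The maximum in \eqref{zero} is therefore at most $m\delta(e)$, as required. At $e=2I-1$ this reads $\gamma(H,0)\ge mHI$. By \eqref{mono}, this inequality extends to all smaller $H$, and the lower bounds extend to all $T_0$. This proves (c).

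If $I=J=K$, then $e'=e$. For $e=2$, the pair $(1,0)$ bounds the maximum by $m=m\delta(2)$. For $e=3$, the pairs $(1,1)$ and $(2,0)$ bound it by
\[
\max_\alpha\min\{2m+\alpha,\ 3m-\alpha\}\le\tfrac52m .
\]
With Lemma \ref{cubic} we get $2\lambda=I^3-\frac52$, whereas $2F=I^3-2$. This proves (d).
\end{proof}

Corollary \ref{sat} follows from (a) when $H\ge JK+I-1$. For smaller $H$, step.3 gives $\lambda\le F(JK,I,H)<IJK/2$ at $T_0=0$.

\section{Discussion}

\subsection{Phases and Comparison with the Earlier Bound}

Part (b) shows four phases as $H$ increases.
\begin{enumerate}[(1)]
\item Up to $H=JK-J-K+2$, each added component raises $\lambda$ by $I/2$.
\item From there to $H=JK-I+H_0$, the slope is $(I-H_0)/2$. The submanifold attaining $\lambda$ no longer requires the true matrices $b_{0h}\otimes c_{0h}$ to occur among the components, but only to lie in their span.
\item Next, the gap $IJK/2-\lambda$ closes quadratically.
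\item From $H=JK+I-H_0-1$ on, $\lambda=IJK/2$.
\end{enumerate}
When $H_0=I$, the last three phases merge. Table \ref{tab} shows an example, in which the error of \eqref{yw} starts to grow at the end of the first phase.

\begin{table}[htbp]
\centering
\caption{The bound \eqref{yw} and the exact RLCT for $(I,J,K)=(4,8,8)$ and $H_0=2$.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$H$&10&50&56&62&64&70\\ \hline
$\lambda_B$&35&115&127&139&142.5&147\\ \hline
$\lambda$&34&114&120&126&127.5&128\\ \hline
\end{tabular}
\end{table}

Corollary \ref{sat} also agrees with the experiments in \cite[Table 1]{YW}. For $I=J=K=2$ and $H=6,8,10$, the estimates there are $3.82\pm0.84$, $3.76\pm0.39$ and $4.06\pm0.59$, against bounds of $11$, $14.5$ and $18$. The exact value is $4$ in all three cases.

\subsection{Future Study}

The theorem does not cover every case. For nonzero true tensors below the range of (a), it gives no exact value when the true factors lack full column rank or when the size condition in (b) fails.

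For cubic sizes, (d) shows that the matrix formula can fail. There, at $T_0=0$ and for $e=I^2+I-H\le2I-1$, step.3 gives
\[
I^3-\tfrac32\delta(e)\le2\lambda\le I^3-\delta(e).
\]
We do not know whether $e=3$ is the only exception. The order of the largest pole is also left open.

\section{Conclusion}

We compared tensor decomposition with reduced rank regression on jets and obtained exact RLCTs through the transition to saturation. Under the stated size conditions, they give the leading term of the Bayesian generalization error for arbitrary true tensors near and beyond saturation, and for every number of components when the true tensor is zero or has factors of full column rank.

\end{document}
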